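# Planning in Continuous POMDPs with Transition Densities in Time Polynomial in the Packing Number and the Dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

The general guarantees for particle-based POMDP planners require time exponential in the horizon. We show that two quantities are enough to remove this dependence. The first is the packing number $P$ of the beliefs reachable at one stage. The second is a one-step dispersion $K$, a grid-free analogue of the number of bins that a belief occupies.

We consider POMDPs with horizon $H$, finitely many actions, bounded rewards, and general state and observation spaces. The planner can simulate the model and evaluate its rewards, observation densities and transition densities. Without knowing $P$ or $K$, our algorithm returns an $\epsilon$-optimal policy and confidence bounds on the optimal value in time $\tilde O(P^2K)\cdot\mathrm{poly}(H,|\mathcal A|,1/\epsilon)$, with high probability. Here $P$ is measured at a scale of order $\epsilon/H^2$. No mixing, observability or smoothness is assumed.

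For planners that use states only through these oracles, $\Omega(P^2K/H)$ calls are necessary once $H$ exceeds a constant multiple of $\log(PK)$. Without transition densities, such planners need exponentially many calls even when $P$ and $K$ are constant.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) acts on a belief, the conditional distribution of the hidden state. Planning is hard for two reasons. A belief over a large state space is costly to represent, and the number of beliefs grows exponentially with the horizon.

Each difficulty has its own remedy. With exact beliefs, planning takes time polynomial in the covering number of the reachable beliefs [2]. With particles, planning can avoid any direct dependence on the sizes of the state and observation spaces [3, 4].

AdaOPS, by Wu et al. [1], uses both remedies. It merges nearby beliefs into a packing, and it chooses the number of particles from the dispersion of the belief. Its guarantee nevertheless contains two exponentials. The analysis turns resampling off, so the sample size depends on an importance weight $d_{\max}$ for whole trajectories. Moreover, only sibling beliefs are merged, so the tree still grows exponentially with depth.

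We ask whether packing and dispersion, the two statistics that guide AdaOPS, determine the cost of planning. There are three obstacles:

- In a continuous space, independent particle sets are at maximal $L_1$ distance even when they represent the same belief.
- Approximate beliefs leave the reachable set, and nothing is assumed outside that set.
- A planner chooses its actions after seeing its particles, so it can exploit their errors.

We show that the answer is yes when transition densities are available. Our algorithm, Stage-wide Packing Search (SPS), compares particle sets after passing them through the transition kernel. This lets it merge beliefs that have no history in common. Its upper bounds are valid for any number of particles, because sampling can only raise the expected optimal value. The main analytical step is a bound for the resampled filter that holds when actions depend on the particles and that assumes only a one-step condition on the exact beliefs.

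Up to logarithms and factors polynomial in $H$, $|\mathcal A|$ and $1/\epsilon$, SPS costs $P^2K$. We prove that this is the worst-case oracle complexity of the problem.

## 2 Background

### 2.1 POMDPs

The state space $\mathcal S$ and observation space $\mathcal O$ are standard Borel, and the action set $\mathcal A$ is finite. The first state has law $q_1$. At stage $t=1,\dots,H$, the agent observes $o_t\sim Z(\cdot\mid s_t)$, chooses $a_t$, and earns an unobserved reward $R(s_t,a_t)\in[0,1]$. The next state is $s_{t+1}\sim T(\cdot\mid s_t,a_t)$. Both $Z$ and $T$ are densities with respect to fixed $\sigma$-finite measures.

The stage is part of the state. The last action can also be stored in the state if the sensor depends on it. Discounted problems reduce to this setting by truncating the horizon.

We use the word *belief* for the law $q_t$ of $s_t$ given $(o_1,a_1,\dots,o_{t-1},a_{t-1})$. For a belief $q$, let $p_q$ be the density of the observation and let $q^o$ be the posterior after observing $o$. The optimal values satisfy $V_{H+1}=0$ and

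$$
V_t(q)=\int p_q(o)\max_{a}\Big\{\int R(s,a)\,q^o(\mathrm ds)+V_{t+1}(q^oT_a)\Big\}\,\mathrm do, \tag{1}
$$

where $q^oT_a$ is the law of the next state. Write $V^*=V_1(q_1)$, and let $V(\pi)$ be the value of a policy $\pi$.

Let $d$ denote total variation distance, which is half the $L_1$ distance. Each $V_t$ is a supremum of linear functionals $\int\alpha\,\mathrm dq$ with $0\le\alpha\le H-t+1$. Hence $V_t$ is convex and

$$
|V_t(q)-V_t(q')|\le H\,d(q,q'). \tag{2}
$$

### 2.2 Particle Filters

The bootstrap filter starts from $\hat q_1=q_1$. At stage $t$ it draws $x^1,\dots,x^N$ independently from $\hat q_t$. On receiving $o_t$, it sets normalized weights $w_i\propto Z(o_t\mid x^i)$, or uniform weights if all likelihoods vanish. Each action then has an estimated reward and a next belief,

$$
\hat r_t(a)=\sum_i w_iR(x^i,a),\qquad \hat q^{\,a}_{t+1}=\sum_i w_iT(\cdot\mid x^i,a). \tag{3}
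$$

After the action is chosen, $\hat q_{t+1}=\hat q^{\,a_t}_{t+1}$. Drawing from this mixture performs both resampling and propagation.

A *controller* is a policy that runs this filter and chooses actions by any randomized rule, which may inspect the particles. It can be run in two ways.

- In an **execution**, observations come from the POMDP. The expected return is $V(\pi)$.
- In a **rehearsal**, $o_t$ is simulated from a uniformly chosen particle, and the return is $\sum_t\hat r_t(a_t)$. We denote its expectation by $\hat V(\pi)$.

### 2.3 Dispersion

KLD-Sampling [5] measures dispersion by counting occupied bins. We use a quantity that needs no bins. Let

$$
L_a(o,s'\mid s)=Z(o\mid s)\,T(s'\mid s,a),\qquad
\rho_t=\frac{L_{a_t}(o_t,s_{t+1}\mid s_t)}{\int L_{a_t}(o_t,s_{t+1}\mid s)\,q_t(\mathrm ds)}. \tag{4}
$$

Learning $(o_t,s_{t+1})$ would multiply the probability of the true state $s_t$ by $\rho_t$. If $q_t$ is supported on $k$ states and this pair identifies the state, then the mean of $\rho_t$ is exactly $k$. We call a bound on this mean a *dispersion*.

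Unlike $d_{\max}$, the ratio $\rho_t$ concerns a single step. For example, suppose the state is a fresh fair bit that is observed at every stage. Then $\rho_t=2$, whereas the trajectory weight is $2^H$.

### 2.4 Belief Packing

A set of beliefs is a *$\delta$-packing* if its members are pairwise more than $\delta$ apart. The *$\delta$-packing number* of a set is the size of its largest $\delta$-packing. Every point of the set lies within $\delta$ of a member of any maximal packing. We use only this covering property, and we need it only with high probability.

### 2.5 Related Work

Hsu, Lee and Rong [2] proved that finite POMDPs can be approximated in time polynomial in a covering number. Later work extended this approach to learning and to heuristic search [6, 7]. These results concern finite models. Monte Carlo value iteration [8] handles continuous states, with an error that depends on how well a given set of beliefs covers the belief space. Observability gives quasi-polynomial planning in finite models [9].

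On particle planning, the guarantees in [1, 3, 4] use trajectory weights and trees of exponential size. Recent risk-averse and robust versions also omit resampling [10, 11]. Tan and Xu [12] analyze resampling under a Doeblin condition and two-sided bounds on the likelihood, with a tree that is exponential in the search depth.

On error accumulation, McAllester and Singh [13] showed that $L_1$ simplification errors add linearly over time. They assume an error bound at every belief that the approximate filter can produce. Golowich et al. [14] obtain polynomial bounds for sequential Monte Carlo from coverage conditions, for a fixed target distribution. Lemma 1 below lets the actions, and hence the target, depend on the particles.

Several parts of SPS come from earlier work. The closest algorithm is Thrun's Monte Carlo POMDP method [15], which learns values by nearest neighbors among smoothed particle sets but has no finite-time guarantee. The mixture (3) is that of the marginal particle filter [16]. Batched optimistic updates come from Delayed Q-learning [17], and exploration over metric or aggregated states is studied in [18, 19]. Upper bounds from convexity or extra information are classical [20, 21]. Our lower bound uses the familiar hidden action sequence [22] and a simulation argument in the style of generic-group lower bounds [23].

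## 3 Method

SPS takes an accuracy $\epsilon\in(0,H]$ and a failure probability $\beta\in(0,1)$. Throughout,

$$\delta=\frac{\epsilon}{30H^2}.$$

The algorithm increases the number $n$ of explorations and the number $N$ of particles until its two bounds are close.

**Algorithm 1** General Procedure

1. For each pair $(n,N)$ of powers of two, in nondecreasing order of $n^2N$:
   1. Set $\Lambda=\ln(24n^3NH|\mathcal A|/\beta)$ and $m=\lceil\Lambda/\delta^2\rceil$. Skip the pair if $n<m$.
   2. Compute $(\pi,l,u)\leftarrow\text{Planning}(n,N,m)$.
   3. If $u-l\le\epsilon$, return $(\pi,l,u)$.

### 3.1 Planning

SPS keeps one list of nodes for each stage. A node $c$ stores a belief $q_c$, an upper bound $u_c$, and a batch of targets. Stage 1 has only the root, to which $\hat q_1$ is always matched.

A lookup, described in Section 3.2, either matches a stage-$t$ belief to a node or leaves it unmatched. The *table value* of the belief is $u_c$ if it is matched to $c$, and $H-t+1$ otherwise. At stage $H+1$ the table value is zero.

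The *greedy controller* looks up $\hat q^{\,a}_{t+1}$ for every action $a$. It chooses the action that maximizes $\hat r_t(a)$ plus the table value. It keeps the result of the lookup for the chosen action. We write $v_t$ for the resulting table value of $\hat q_t$.

**Algorithm 2** Planning$(n,N,m)$

1. Start with only the root, which has belief $q_1$ and upper bound $H$.
2. For $k=1,\dots,n$, let $\pi_k$ be the greedy controller of the current table and rehearse it once. Then, for each $t\le H$:
   - If $\hat q_t$ was matched to $c$, append $y_t=\hat r_t(a_t)+v_{t+1}$ to the batch of $c$. If the batch now has $m$ entries, with mean $\bar y$, set $u_c\leftarrow\min\{u_c,\bar y+13H\delta\}$ and empty the batch.
   - If $\hat q_t$ was unmatched, then with probability $1/m$ add a node with belief $\hat q_t$ and upper bound $H-t+1$.
3. Let $\pi$ choose $k$ uniformly and then follow $\pi_k$.
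4. Simulate $m$ executions of $\pi$. Let $l$ be their mean return minus $H\delta$.
5. Return $\pi$, $l$, and the upper bound $u$ of the root.

An exploration always continues from its own particles. Stored beliefs are used only for lookups, so an inaccurate stored belief is never propagated. Unmatched beliefs become nodes only occasionally, which limits the number of nodes created by filter failures.

### 3.2 Belief Packing

For $t\ge2$, every belief that SPS constructs is a mixture (3), whose density costs $N$ evaluations of $T$. Any two such beliefs satisfy

$$
d(q,q_c)=\mathbb E_{s\sim q}\big(1-q_c(s)/q(s)\big)_+ . \tag{5}
$$

To look up $q$, SPS draws $m$ fresh states from it and estimates (5) for every node of the same stage. It returns the first node whose estimate is at most $5\delta$, if there is one. The integrand lies in $[0,1]$, so the accuracy of the estimate does not depend on the state space.

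## 4 Theoretical Analysis

This section states the results, and Appendix A proves them. We use two assumptions.

**Assumption 1 (access).** The planner can sample from $q_1$. At states it has already sampled, it can sample from $T$ and $Z$ and evaluate $R$, $Z$ and $T$.

**Assumption 2 (packing and dispersion).** There are $P,K\ge1$ and $\eta\ge0$ with the following property. Each stage $t$ has at most $P$ distributions, called *centers*, and an exceptional event $E_t$ determined by $(o_{1:t},a_{1:t},s_t,s_{t+1})$, such that under every policy:

1. $\Pr(E_t)\le\eta$;
2. outside $E_t$, the belief $q_t$ is within $\delta$ of a center;
3. $\mathbb E[\rho_t\,\mathbb I(E_t^c)]\le K$.

The simplest case is $\eta=0$. Then $P$ can be the largest $\delta$-packing number of the beliefs reachable at one stage, and $K=\sup_{\pi,t}\mathbb E\rho_t$. Exceptional events allow for unbounded noise. The assumption concerns only exact beliefs, and SPS is given none of the objects in it.

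The first result controls the filter in closed loop.

**Lemma 1.** Suppose Assumption 2 holds, and let $\lambda=|\mathcal A|\big(\eta+\sqrt{K/N}\big)$. Every controller $\pi$ with $N$ particles satisfies

$$\hat V(\pi)\le V(\pi)+H^2\lambda.$$

Moreover, at each stage of a rehearsal, the probability that $\hat q_t$ is more than $2\delta$ from every center is at most $3H\lambda/\delta$.

The dispersion of $\hat q_t$ may be much larger than that of $q_t$. A direct induction would therefore charge old errors again at each stage and give an exponential bound. Our proof follows the mass that the exact and approximate filters have in common. Mass that leaves this common part is charged only once.

**Theorem 1.** Under Assumption 1, the following hold together with probability at least $1-\beta$.

(a) If SPS stops, its output satisfies $l\le V(\pi)\le V^*\le u$ and $u-l\le\epsilon$.

(b) If Assumption 2 holds with $\eta\le\delta^2/(8H|\mathcal A|)$, then SPS stops after

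$$
\tilde O\big(P^2K\,|\mathcal A|^3H^3\delta^{-12}\big) \tag{6}
$$

oracle calls and arithmetic operations. The same bound covers one execution of $\pi$.

The tilde hides powers of $\log(PKH|\mathcal A|/(\delta\beta))$. Part (a) does not use Assumption 2, so that assumption affects only the running time.

The cost does not otherwise depend on $\mathcal S$ or $\mathcal O$. For instance, suppose the beliefs lie in a family with covering number $O(\delta^{-r})$ for a fixed $r$, and $K$ is polynomial. Then SPS runs in polynomial time, although it is never told the family.

The next statement relates $K$ to occupied bins and to a covering number of one-step laws.

**Proposition 1.** Conditions 1 and 3 of Assumption 2 can be met in each of the following cases.

(a) The states are partitioned into countably many bins. On each bin $B$, we have $Z(o\mid s)\le Z_B(o)$ and $T(s'\mid s,a)\le T_B(s'\mid a)$, where $\int Z_B\cdot\max_a\int T_B(\cdot\mid a)\le C$. Every reachable belief puts mass at least $1-\eta$ on some $k$ bins. Then $K=Ck$ suffices.

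(b) The states are partitioned into $k$ classes. Within each class and for each $a$, the laws $L_a(\cdot\mid s)$ are pairwise within distance $\eta/(2|\mathcal A|)$. Then $K=2k$ suffices.

For a countable state space with singleton bins, $C=1$.

Finally, the dependence on $P$ and $K$ in (6) is optimal. Call a planner *black-box* if it receives each sampled state as a fresh handle that it can only pass to the oracles of Assumption 1. SPS is black-box. We count the calls made during planning and during one execution.

**Theorem 2.** Let $P\ge2$ be a power of two, let $K\ge1$ be an integer, and let $H\ge3\log_2P+\log_2K+3$.

(a) Consider any black-box planner that makes at most $P^2K/(4800H)$ calls. There is a two-action POMDP with $V^*=1$ on which its expected return is at most $0.3$. This POMDP has at most $P$ reachable beliefs per stage and satisfies $\rho_t\le K$.

(b) Consider any black-box planner that never evaluates $T$ and makes at most $Q$ calls. There is such a POMDP with $P=2$ and $K=1$ on which its expected return is at most $(Q+1)2^{1-H}$.

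Take two actions, $\epsilon=\beta=1/4$, and the smallest horizon allowed in Theorem 2. The two theorems then give oracle complexity $\tilde\Theta(P^2K)$.

The hard instances have no informative observations. Their entire cost comes from recognizing that different histories lead to the same belief.

## 5 Discussion

With transition densities, the worst-case cost of black-box planning is $P^2K$, up to logarithms and factors polynomial in the horizon, the number of actions and the inverse accuracy. This carries the covering-number theory of [2] over to particle methods in continuous spaces. Theorem 2(b) shows that a black-box planner with only a simulator and a likelihood cannot obtain such a guarantee.

The result has limits. It is a guarantee for SPS and does not apply to AdaOPS as implemented. Our $P$ counts beliefs across a whole stage, whereas the packing number in [1] counts siblings. Both $P$ and $K$ can be exponentially large, and Theorem 2 shows that the resulting cost is then unavoidable in the worst case. The density assumption excludes noiseless continuous dynamics, such as the Light Dark domain of [1].

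The powers of $H$ and $1/\epsilon$ in (6) are large, and we do not claim that they are optimal. We report no experiments. Reducing these powers is the main step toward a practical solver.

## References

[1] C. Wu, G. Yang, Z. Zhang, Y. Yu, D. Li, W. Liu, and J. Hao. Adaptive online packing-guided search for POMDPs. NeurIPS, 2021.

[2] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? NIPS, 2007.

[3] M. H. Lim, C. J. Tomlin, and Z. N. Sunberg. Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. IJCAI, 2020.

[4] M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin, and Z. N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. JAIR, 2023.

[5] D. Fox. Adapting the sample size in particle filters through KLD-sampling. IJRR, 2003.

[6] Z. Zhang, M. Littman, and X. Chen. Covering number as a complexity measure for POMDP planning and learning. AAAI, 2012.

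[7] Z. Zhang, D. Hsu, and W. S. Lee. Covering number for efficient heuristic-based POMDP planning. ICML, 2014.

[8] H. Bai, D. Hsu, W. S. Lee, and V. A. Ngo. Monte Carlo value iteration for continuous-state POMDPs. WAFR, 2010.

[9] N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. STOC, 2023.

[10] Y. Pariente and V. Indelman. Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees. arXiv:2609.35874, 2026.

[11] E. Caduri Kalif and V. Indelman. Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173, 2026.

[12] K. Tan and Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.

[13] D. McAllester and S. Singh. Approximate planning for factored POMDPs using belief state simplification. UAI, 1999.

[14] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

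[15] S. Thrun. Monte Carlo POMDPs. NIPS, 1999.

[16] M. Klaas, N. de Freitas, and A. Doucet. Toward practical $N^2$ Monte Carlo: The marginal particle filter. UAI, 2005.

[17] A. Strehl, L. Li, E. Wiewiora, J. Langford, and M. Littman. PAC model-free reinforcement learning. ICML, 2006.

[18] S. Kakade, M. Kearns, and J. Langford. Exploration in metric state spaces. ICML, 2003.

[19] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[20] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. Operations Research, 1991.

[21] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. Operations Research, 2010.

[22] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

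[23] V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT, 1997.

# Appendix

## A Theoretical Analysis

### A.1 Accuracy of the Filter

*Proof of Lemma 1.* Let $\tau_t$ be the controller's transcript before stage $t$. It consists of all earlier particles, observations, internal random choices and actions. Define a measure $\mathsf m_t$ on transcripts by integrating each observation against the reference measure and generating everything else by the controller's rules.

Define measures $\gamma_t$ and $\hat\gamma_t$ on $\mathcal S$, both depending on $\tau_t$, by $\gamma_1=\hat\gamma_1=q_1$ and

$$
\gamma_{t+1}(s')=\int L_{a_t}(o_t,s'\mid s)\,\gamma_t(\mathrm ds),\qquad
\hat\gamma_{t+1}(s')=\frac{\hat z_t}{N}\sum_i L_{a_t}(o_t,s'\mid x^i).
$$

Here $z_t$ and $\hat z_t$ denote their total masses. Thus $\gamma_t=z_tq_t$ and $\hat\gamma_t=\hat z_t\hat q_t$, with $q_t$ arbitrary when $z_t=0$.

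In an execution, $(\tau_t,s_t)$ has law $\mathsf m_t(\mathrm d\tau)\gamma_t(\mathrm ds)$. In a rehearsal, $\tau_t$ has law $\hat z_t\,\mathsf m_t(\mathrm d\tau)$. In particular, $\int z_t\,\mathrm d\mathsf m_t=\int\hat z_t\,\mathrm d\mathsf m_t=1$.

Let $\mu_t=\gamma_t\wedge\hat\gamma_t$ be the common part, with mass $|\mu_t|$. Put

$$
f=\frac{\mathrm d\mu_t}{\mathrm d\hat\gamma_t}\in[0,1],\qquad \Delta_t=1-\int|\mu_t|\,\mathrm d\mathsf m_t .
$$

Then $\Delta_1=0$.

**One step.** Fix an action $a$ and a measurable function $g:\mathcal S\to[0,1]$. Define the following functions of $(o,s')$:

$$
\nu_a^g=\int g(s)L_a(\cdot\mid s)\,\mu_t(\mathrm ds),\qquad
\hat\nu_a^g=\frac{\hat z_t}{N}\sum_i f(x^i)g(x^i)L_a(\cdot\mid x^i).
$$

Let $\mathbb E_x$ denote expectation over the stage-$t$ particles. We claim that

$$
\int\mathbb E_x\iint(\nu_a^g-\hat\nu_a^g)_+\,\mathrm do\,\mathrm ds'\,\mathrm d\mathsf m_t\le\eta+\sqrt{K/N}. \tag{7}
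$$

Write $L_a=L'+L''$, where $L''$ is the restriction of $L_a$ to $E_t$. Split $\nu_a^g$ and $\hat\nu_a^g$ in the same way. Then

$$(\nu_a^g-\hat\nu_a^g)_+\le\nu''+|\nu'-\hat\nu'|.$$

Apply Assumption 2 to the randomized policy that follows the controller before stage $t$ and plays $a$ at stage $t$. Since $\mu_t\le\gamma_t$, the term $\nu''$ contributes at most $\eta$.

For the other term, let $\bar L=\int L_a(\cdot\mid s)\,q_t(\mathrm ds)$. The estimate $\hat\nu'$ is unbiased for $\nu'$. Using $f^2\le f$ and $\mu_t\le\gamma_t$, we get

$$
\operatorname{Var}_x\hat\nu'\le\frac{\hat z_t}{N}\int (L')^2\,\mathrm d\mu_t
\le\frac{\hat z_t\bar L}{N}\int L'\rho_t\,\mathrm d\gamma_t .
$$

Over $(\tau_t,o,s')$, the factor $\hat z_t\bar L$ integrates to $1$, and the last factor integrates to at most $K$. By Cauchy–Schwarz, the integral of the standard deviation is at most $\sqrt{K/N}$. This proves (7).

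**The common part.** Take $g=1$. Whichever action is chosen, $\nu^1_{a_t}(o_t,\cdot)\le\gamma_{t+1}$ and $\hat\nu^1_{a_t}(o_t,\cdot)\le\hat\gamma_{t+1}$. Therefore

$$
|\mu_{t+1}|\ge\int Z(o_t\mid s)\,\mu_t(\mathrm ds)-\sum_a\int(\nu_a^1-\hat\nu_a^1)_+(o_t,s')\,\mathrm ds'.
$$

The right side does not involve the chosen action. Integrating and using (7) gives $\Delta_{t+1}\le\Delta_t+\lambda$. Hence $\Delta_t\le(t-1)\lambda$.

**Rewards.** Take $g_a=1-R(\cdot,a)$. In a rehearsal, the expectation of $1-\hat r_t(a_t)$ is

$$
\int\frac{\hat z_t}{N}\sum_i Z(o_t\mid x^i)g_{a_t}(x^i)\,\mathrm d\mathsf m_{t+1}
\ \ge\ \iint\hat\nu_{a_t}^{g_{a_t}}(o_t,s')\,\mathrm ds'\,\mathrm d\mathsf m_{t+1}.
$$

By (7), summed over actions, replacing $\hat\nu$ with $\nu$ increases the right side by at most $\lambda$. Replacing $\mu_t$ with $\gamma_t$ then increases it by at most $\Delta_t$. The result is the expectation of $1-R(s_t,a_t)$ in an execution.

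So the expected rehearsal reward at stage $t$ exceeds the expected execution reward by at most $t\lambda$. Summing over $t$ proves the first claim.

**Beliefs.** Since $\mu_t\le\max(z_t,\hat z_t)\,(q_t\wedge\hat q_t)$,

$$
\hat z_t\,d(q_t,\hat q_t)\le\max(z_t,\hat z_t)-|\mu_t|\le z_t+\hat z_t-2|\mu_t|.
$$

Thus $d(q_t,\hat q_t)$ has mean at most $2\Delta_t$ in a rehearsal.

The two laws of $\tau_t$ are within total variation $\Delta_t$. In a rehearsal, $q_t$ is therefore more than $\delta$ from every center with probability at most $\eta+\Delta_t$. By Markov's inequality, the probability in the second claim is at most

$$2\Delta_t/\delta+\eta+\Delta_t\le3H\lambda/\delta. \qquad\square$$

### A.2 Correctness

*Proof of Theorem 1(a).* Fix one call of Planning. For each stage of each exploration, define the ideal target

$$
y_t^*=\max_a\{\hat r_t(a)+V_{t+1}(\hat q^{\,a}_{t+1})\}\in[0,H].
$$

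Given the stage-$t$ particles, a rehearsal performs the exact Bayes update of their empirical measure. By (1), the conditional mean of $y_t^*$ is $V_t$ evaluated at that measure. Since $V_t$ is a supremum of linear functionals,

$$
\mathbb E[y_t^*\mid\text{everything before these particles are drawn}]\ge V_t(\hat q_t). \tag{8}
$$

Consider the following events.

- **(G1)** Every distance estimate made during the explorations is within $\delta$ of the true distance.
- **(G2)** In every completed batch, the average of $y_t^*-V_t(\hat q_t)$ is at least $-H\delta$.
- **(G3)** The mean return in Step 4 is within $H\delta$ of $V(\pi)$.

There are at most $n^2H|\mathcal A|$ estimates in (G1). By Hoeffding's inequality, each fails with probability at most $2e^{-2m\delta^2}\le e^{-\Lambda}$. The same bound holds for (G3).

For (G2), index the batches by stage, node number and batch number. There are at most $Hn^2$ indices. Membership in a batch is determined before the stage-$t$ particles are drawn. Hence (8) and the Azuma–Hoeffding inequality bound the failure probability for each index by $e^{-\Lambda}$.

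Section A.3 adds three more events, each failing with probability at most $e^{-\Lambda}$. The total failure probability for this call is at most

$$6n^2H|\mathcal A|e^{-\Lambda}=\frac{\beta}{4nN}.$$

Summing over all pairs of powers of two gives at most $\beta$. From now on, assume that all these events hold.

We show by induction over explorations that every stage-$t$ node satisfies

$$
u_c\ge V_t(q)\qquad\text{whenever } d(q,q_c)\le6\delta. \tag{9}
$$

This holds when the node is created. By (G1), a matched belief is within $6\delta$ of its node. As long as (9) holds, every table value is therefore an upper bound on the optimal value of its belief, and so $y_t\ge y_t^*$.

Now consider a completed batch of $c$ and any $q$ within $6\delta$ of $q_c$. Every belief that contributed to the batch is within $12\delta$ of $q$. By (G2) and (2),

$$\bar y\ge V_t(q)-13H\delta.$$

The update therefore preserves (9). At the root, (9) gives $u\ge V^*$. Event (G3) gives $l\le V(\pi)$, and the stopping rule gives $u-l\le\epsilon$. $\square$

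### A.3 Termination

Suppose the hypothesis of Theorem 1(b) holds. We show that SPS stops at or before any call with

$$
N\ge\frac{64KH^2|\mathcal A|^2}{\delta^4},\qquad n\ge\frac{m(P+2\Lambda)}{\delta}. \tag{10}
$$

For such a call, $\lambda\le\delta^2/(4H)$.

Call a belief *stray* if it is more than $2\delta$ from every center of its stage. Given the earlier explorations, $\pi_k$ is a fixed controller. By Lemma 1, the expected number of stray beliefs among $\hat q_1,\dots,\hat q_H$ in its rehearsal is at most $\sigma=3H\delta/4$.

Let $C$ be the final number of nodes, $S$ the number of added nodes whose belief is stray, and $Y$ the number of unmatched visits. Let $G_k$ be the return of exploration $k$. The remaining three events are:

- **(G4)** $S\le2n\sigma/m+H\Lambda$.
- **(G5)** $Y\le2m(C+\Lambda)$.
- **(G6)** $\frac1n\sum_kG_k\le\frac1n\sum_k\hat V(\pi_k)+H\delta$.

For (G4), exploration $k$ adds $S_k\in[0,H]$ stray nodes, with conditional mean at most $\sigma/m$. The conditional mean of $e^{S_k/H}$ is thus at most $e^{2\sigma/(mH)}$. Markov's inequality applied to $e^{S/H}$ bounds the failure probability by $e^{-\Lambda}$.

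For (G5), each unmatched visit flips an independent coin $\xi$ with mean $1/m$, and $\mathbb Ee^{-\xi}\le e^{-1/(2m)}$. Hence $\mathbb E\exp(Y/(2m)-C)\le1$, and Markov's inequality gives the same bound.

For (G6), use the Azuma–Hoeffding inequality and $n\ge m$.

**Counting nodes.** At most one node is added per stage in each exploration. By (G1), the nodes of one stage are pairwise more than $4\delta$ apart. Each center is therefore within $2\delta$ of at most one of them. It follows that

$$
C\le HP+S. \tag{11}
$$

**Summing the gaps.** Since $y_t=\hat r_t(a_t)+v_{t+1}$, exploration $k$ satisfies

$$\sum_t(v_t-y_t)=v_1-G_k\ge u-G_k,$$

where $u$ is the final upper bound of the root. We now sum the left side over all explorations, grouping the terms by node.

During one batch, $u_c$ is constant. If the batch is completed and changes $u_c$ to $u_c'$, its contribution is

$$m(u_c-\bar y)\le m\,(13H\delta+u_c-u_c').$$

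The decreases of one node total at most $H$, and its unfinished batch contributes at most $mH$. Each unmatched visit contributes at most $H$. There are $nH$ visits in all, so

$$
nu-\sum_kG_k\le13nH^2\delta+2mHC+HY .
$$

Apply (G5), then (11) and (G4), and finally (10):

$$
u-\frac1n\sum_kG_k\le13H^2\delta+\frac{4mH^2(P+2\Lambda)}{n}+8H\sigma\le23H^2\delta .
$$

By (G6), Lemma 1 and (G3),

$$
\frac1n\sum_kG_k\le V(\pi)+H^2\lambda+H\delta\le l+4H^2\delta .
$$

Hence $u-l\le27H^2\delta<\epsilon$, and SPS stops.

### A.4 Running Time Analysis

Each stage has at most $n$ nodes, so one lookup costs $O(nmN)$. A call of Planning runs $n+m\le2n$ episodes, each with at most $H|\mathcal A|$ lookups. Its cost is $\tilde O(H|\mathcal A|\,m\,n^2N)$. This includes storing the $n$ tables, which share their beliefs. It also bounds the cost of one execution of the returned policy.

Since $\Lambda$ is logarithmic in $n$ and $N$, condition (10) holds for a pair with

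$$N=O(KH^2|\mathcal A|^2\delta^{-4}),\qquad n=\tilde O(P\delta^{-3}).$$

Only polylogarithmically many pairs come before it. None has a larger value of $n^2N$, and each has $m=\tilde O(\delta^{-2})$. Multiplying these bounds gives (6) and completes the proof of Theorem 1. $\square$

### A.5 Bounds on the Dispersion

*Proof of Proposition 1.* Condition on the history before stage $t$ and on the policy's randomness. The action is then a function $a(o)$ of the new observation.

(a) Let $F$ be the union of the $k$ bins, and let $E_t=\{s_t\notin F\}$. The conditional mean of $\rho_t\mathbb I(E_t^c)$ is

$$
\iint\frac{\int_F L_{a(o)}^2\,\mathrm dq_t}{\int L_{a(o)}\,\mathrm dq_t}\,\mathrm ds'\,\mathrm do
\le\sum_{B\subseteq F}\iint Z_B(o)\,T_B(s'\mid a(o))\,\mathrm ds'\,\mathrm do\le Ck .
$$

(b) Let $B$ be the class of $s_t$, and let $\bar L_a^B$ be the average of $L_a(\cdot\mid s)$ under $q_t(\cdot\mid B)$. Let $E_t$ be the event that $L_{a_t}(o_t,s_{t+1}\mid s_t)>2\bar L^B_{a_t}(o_t,s_{t+1})$.

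For a fixed action, this inequality holds with probability at most $2d(L_a(\cdot\mid s_t),\bar L_a^B)\le\eta/|\mathcal A|$. Summing over actions gives $\Pr(E_t)\le\eta$. Outside $E_t$ we have $\rho_t\le2/q_t(B)$, whose mean is at most $2k$. $\square$

### A.6 Lower Bounds

*Proof of Theorem 2.* Let $M=P/2=2^w$, $D=H-w-1$, and $G=\mathbb Z_M\times\mathbb Z_K$. Call each set $\{v\}\times\mathbb Z_K$ a *fiber*. Let $\Gamma$ be the group of permutations of $G$ that map fibers onto fibers.

**The POMDP.** There are two actions and one observation. The initial state is a uniform label $\ell\in\mathbb Z_K$, and all transitions are deterministic.

The first $w$ actions are recorded in the state. They select a *thread* $j\in\{0,1\}^w$ and lead to the *live* state $(j,\ell)$. Then come $D$ lock steps. Thread $j$ has a key $\kappa_j\in\{0,1\}^D$ and shifts $g_{j,1},\dots,g_{j,D}\in G$. At lock step $i$, action $a$ has the following effect:

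- A live state $(j,\ell)$ stays live if $a=\kappa_{j,i}$. Otherwise it becomes the *dead* state $g_{j,i}+(0,\ell)\in G$.
- A dead state $g$ moves to $\phi_{i,a}(g)$, where $\phi_{i,a}\in\Gamma$.

At stage $H$, the live states of one thread $J$ earn reward $1$. All other rewards are zero, and the last transition leads to a sink.

Thus $V^*=1$. Before the lock there are at most $M$ beliefs per stage. Afterwards, every belief is uniform on the live states of one thread or on one fiber, so there are at most $2M=P$ beliefs per stage. Each belief is uniform on $K$ states, which gives $\rho_t\le K$.

**Choosing the permutations.** For a string $\alpha$ of actions on consecutive lock steps, let $\phi_\alpha$ be the composed permutation. We choose the $\phi_{i,a}$ so that, for all distinct strings $\alpha,\alpha'$ on the same steps and all $c\in\mathbb Z_K$,

$$
\big|\{g\in G:\phi_\alpha(g)=\phi_{\alpha'}(g+(0,c))\}\big|\le6H. \tag{12}
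$$

To see that this is possible, draw them independently and uniformly from $\Gamma$. The map $g\mapsto\phi_\alpha^{-1}\phi_{\alpha'}(g+(0,c))$ is then uniform on $\Gamma$, because some independent uniform factor occurs in it exactly once. Let $F$ be its number of fixed points.

The number $X$ of fixed points of a uniform permutation of $r$ elements satisfies

$$\mathbb Ez^X=\sum_{i=0}^r\frac{(z-1)^i}{i!}\le e^{z-1}\qquad(z\ge1).$$

Apply this first within each fixed fiber and then to the permutation of the fibers. It gives $\mathbb E2^F\le e^{e-1}<6$.

There are at most $H^24^HK\le H^28^H$ conditions (12). The probability that some condition fails is at most $6H^28^H2^{-6H}<1$. Fix permutations for which all of them hold.

Now draw $J$, the keys and the shifts independently and uniformly. We bound the probability that a planner with at most $Q$ calls plays the string $(J,\kappa_J)$. Condition on its own randomness and on the labels returned by its calls to $q_1$.

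**What the oracles reveal.** Each handle is described by an action string and a label. A density call asks whether two such descriptions give the same state. Its answer does not depend on the keys or shifts if the strings are equal, have different lengths, have length at most $w$, or lead to the sink.

Call every other density call a *test*. A test *involves* the one or two threads named by its strings. Its answer can be $1$ only if both states are dead.

Let run $0$ be the planner's run when all rewards are replaced by zero. For a thread $j$, let run $j$ be the same except that every test involving $j$ is answered with $0$. Run $j$ is independent of the key and shifts of thread $j$.

Consider a test involving $j$ in run $j$. Condition on all keys and on the shifts of the other threads. The true answer is $0$ unless both states are dead, so suppose that they are, and that one left thread $j$ at lock step $i$. There are two cases.

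- The other state did not leave thread $j$ at step $i$. It is then independent of $g_{j,i}$, so the two states agree with probability $1/(MK)$.
- Both states left thread $j$ at step $i$. Their strings agree through that step and differ later. By (12), the states agree with probability at most $6H/(MK)$.

**The success probability.** Put $\theta=MK/(60H)$. For each thread $j$, define three events:

- $A_j$: in run $0$, more than $\theta$ tests involve $j$.
- $B_j$: in run $j$, one of the first $\lfloor\theta\rfloor$ tests involving $j$ has true answer $1$.
- $C_j$: in run $j$, a reward call or the sequence of played actions uses the string $(j,\kappa_j)$.

If neither $A_j$ nor $B_j$ occurs, runs $0$ and $j$ coincide. If also $J=j$ and $C_j$ does not occur, the actual run coincides with them and earns nothing.

Each test involves at most two threads, so the average of $\Pr(A_j)$ over $j$ is at most $2Q/(M\theta)$. The two cases above give $\Pr(B_j)\le1/10$. Independence of run $j$ from $\kappa_j$ gives $\Pr(C_j)\le(Q+1)2^{-D}$. All these events are independent of $J$, so the expected return is at most

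$$
\frac{120HQ}{M^2K}+\frac1{10}+(Q+1)2^{-D}.
$$

If $Q\le P^2K/(4800H)$, the first term is at most $1/10$. The condition on $H$ gives $2^D\ge8P^2K\ge10(Q+1)$, so the last term is also at most $1/10$. Some fixed instance therefore satisfies (a).

For (b), take $M=K=1$, so that $D=H-1$. The planner makes no tests. Only $C_j$ can occur, and the expected return is at most $(Q+1)2^{1-H}$. $\square$
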